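# Estimating the correlation dimension of Gaussian curves: the probability of error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the correlation dimension $r$ of two curves is misjudged by the estimators that Cho et al. (2013) proposed for curve linear regression. We consider $n$ independent Gaussian pairs of curves whose covariance eigenvalues are asymptotic to power laws, the slower one having exponent $m>1$. The ratio-based estimator is wrong with probability $\exp\{-(\kappa+o(1))n^{1/(m+1)}\}$, and we identify $\kappa$. Its search bound may be any fixed number above $r$, or may grow up to $n-2$. The majority voting scheme can be inconsistent as proposed. It becomes consistent when the constant inside its logarithm is removed, for a fixed search bound of at least $r+3$, but its log error probability is then only of order $-n^{1/(2rm+1)}$. The main tool is a joint large and small deviation theorem for the singular values of a Gaussian operator.

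## 1 Introduction

Tomorrow's electricity load curve can be forecast by regressing it on today's. Cho, Goude, Brossat and Yao (2013), CGBY hereafter, reduce such a regression to $r$ scalar regressions, where $r$ is the rank of the cross-covariance of the two curves. They call $r$ the *correlation dimension*. It has to be estimated separately for many classes of days, so an automatic rule is valuable.

CGBY offer three rules. The first minimises the ratio of consecutive sample eigenvalues. The second minimises an information criterion with a given penalty constant. The third, used in their data analysis, varies that constant and elects the dimension returned over the longest interval. They prove consistency for the second rule, which is the only one that needs the constant to be specified. What is the price of doing without it? More precisely, how likely is each rule to be wrong?

We answer this for independent Gaussian pairs whose covariance eigenvalues follow power laws, the slower being $k^{-m}$. The last three rows below assume a fixed search bound of at least $r+3$.

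| Rule | $-\log P(\text{error})$ |
|---|---|
| Eigenvalue ratio | $\sim\kappa\, n^{1/(m+1)}$ |
| Information criterion, penalty $\propto n^{-1/2}$ | $\sim \text{const}\cdot n^{1/2}$ |
| Voting, as proposed | can tend to $0$ |
| Voting, with no constant inside the logarithm | $\asymp n^{1/(2rm+1)}$ |

Thus the two automatic rules have faster rates for *rougher* curves, and the order of the vote deteriorates with $r$ while that of the ratio does not.

The literature on such rules concentrates on consistency. Eigenvalue ratios were studied in factor models by Lam and Yao (2012) and Ahn and Horenstein (2013), and were used for load curves by Xu et al. (2020). When the population eigenvalues vanish beyond $r$, the later ratios have the form $0/0$. This difficulty is commonly avoided by thresholding (Bathia et al., 2010) or by adding a ridge (Xia et al., 2015). For the cross-covariance of curves, Otto and Winter (2026) set the ratio aside for this reason and prove consistency of a transformed eigenvalue difference. Scanning a penalty constant is related to Hallin and Liška (2007) and to the methods surveyed by Arlot (2019). Error exponents for likelihood-based order estimators appear in Finesso et al. (1996) and Chambaz (2006). We know of no earlier determination of the error rate of the ratio or the vote in curve regression.

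Section 2 gives the error probabilities, and Section 3 the two probabilistic results behind them. Section 4 concludes. The proofs are collected in the Appendix.

## 2 Estimators of the correlation dimension

### 2.1 Setting

Let $(Y_i,X_i)$, $i=1,\dots,n$, be copies of a pair $(Y,X)$ in $\mathcal L_2(\mathcal I_1)\times\mathcal L_2(\mathcal I_2)$. Denote the cross-covariance operator by $\Sigma$, and put
$$\widehat\Sigma=\frac1n\sum_{i=1}^n(Y_i-\bar Y)\otimes(X_i-\bar X).$$
We write $s_j(\cdot)$ for the $j$-th largest singular value and $\|\cdot\|$ for the operator norm. Let $\lambda_j=s_j(\Sigma)^2$ and $\widehat\lambda_j=s_j(\widehat\Sigma)^2$.

Let $Q_1$ and $Q_2$ be the orthogonal projections onto the kernels of $\Sigma^*$ and $\Sigma$. Then $Q_1Y$ and $Q_2X$ are the parts of the curves that the dimension reduction discards. Their covariance operators have eigenvalues $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. We assume the following.

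**(C1)** The pairs are independent and jointly Gaussian, and $\Sigma$ has finite rank $r\ge1$.

**(C2)** For some $m_1,m_2>1$, both $k^{m_1}a_k$ and $k^{m_2}b_k$ have finite positive limits.

By interlacing, (C2) is equivalent to the same condition on the covariance eigenvalues of $Y$ and $X$. Put
$$m=\min(m_1,m_2),\qquad \nu=\frac1{m-1},\qquad \alpha=\lim k^ma_k,\qquad \beta=\lim k^mb_k,$$
so that $\alpha+\beta>0$. With $A_k=\operatorname{diag}(a_1,\dots,a_k)$ and $B_k=\operatorname{diag}(b_1,\dots,b_k)$, define
$$\pi_m=\frac{\pi}{m\sin(\pi/m)},\qquad D_k=\beta^\nu\sum_{i>k}a_i^\nu+\alpha^\nu\sum_{j>k}b_j^\nu,$$
$$\omega_k=\max_{H\in\mathbb R^{k\times k},\ \|H\|_{\rm HS}=1}s_1(A_k^{1/2}HB_k^{1/2})\,s_k(A_k^{1/2}HB_k^{1/2}).$$
Here $D_k$ is finite because $m\nu>1$. In particular $\omega_1=a_1b_1$ and $\omega_2=\frac12(a_1a_2b_1b_2)^{1/2}$.

### 2.2 The ratio-based estimator

For a search bound $d$, the estimator is $\widehat r=\arg\min_{1\le j\le d}\widehat\lambda_{j+1}/\widehat\lambda_j$. Let
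$$\kappa_k=\frac{m+1}{4}\left\{\frac{2^{m-1}\pi_m^m\,\lambda_r\,D_k^{m-1}}{\omega_k^2}\right\}^{1/(m+1)}.\tag{1}$$

**Theorem 1.** Assume (C1) and (C2). Let $d>r$ be fixed, or let $d\to\infty$ with $d\le n-2$. Then
$$\lim_{n\to\infty}\frac{\log P(\widehat r\ne r)}{n^{1/(m+1)}}=-\min_k\kappa_k,$$
where $k$ ranges over $1,\dots,d-r$ in the first case and over all positive integers in the second. The minimum is attained and positive. Conditionally on $\widehat r\neq r$, the overshoot $\widehat r-r$ is a minimising $k$ with probability tending to one.

We make three remarks.

(a) The order has a simple explanation. Raising $n\widehat\lambda_{r+1}$ to a level $T$ has log-probability of order $-T$. So does lowering $n\widehat\lambda_{r+2}$ to $T^{1-m}$. The resulting false ratio $T^{-m}$ matches the true ratio $T/n$ when $T=n^{1/(m+1)}$.

(b) The rougher curve sets the order. Such a curve has many components of appreciable variance, and all of them must be suppressed to open a false gap.

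(c) The proof shows that $\kappa_k\to\infty$. Hence, beyond a fixed value of $d$, enlarging the search range leaves even the constant in the exponent unchanged.

### 2.3 Information criteria and majority voting

In this subsection $d\ge r+3$ is fixed. Put $S_q=\sum_{q<j\le d}\widehat\lambda_j$. The criteria of CGBY are $IC_i(q)=f_i(q)+\tau g(n)q$, where
$$f_1(q)=S_q/d^2,\qquad f_2(q)=\log(c_*+S_q/d^2),$$
and $c_*>0$, $g(n)\to0$, $ng(n)\to\infty$. They are minimised over $0\le q\le\bar q$, and our results hold for both $\bar q=d$ and $\bar q=d-1$. We first keep $\tau$ fixed, as a benchmark.

**Proposition 1.** Under (C1) and (C2), the minimiser of $IC_1$ differs from $r$ with probability
$$\exp\left\{-(1+o(1))\frac{\tau d^2\,ng(n)}{2a_1b_1}\right\}.$$
For $IC_2$ the same holds with $c_*\tau$ in place of $\tau$.

For $1\le q<\bar q$, let the *vote* $V_q$ be the length of the set of $\tau>0$ for which $q$ minimises $f_i(q)+\tau q$. The factor $g(n)$ would rescale all votes alike, so it is omitted. The voting estimator is $\widetilde r=\arg\max_qV_q$. This is the scheme of CGBY with an infinitely fine uniform grid and the tightest permitted range of $\tau$.

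**Proposition 2.** Suppose only that $\Sigma$ has rank $r$ and that $\widehat\lambda_j\to\lambda_j$ in probability for $j\le d$.

(i) For $IC_1$, with probability tending to one, $\widetilde r$ maximises $\lambda_q-\lambda_{q+1}$.

(ii) For $IC_2$, let $r=2$ and $c=c_*d^2$. If $c^2(c+\lambda_1+\lambda_2)>(c+\lambda_2)^3$, then $P(\widetilde r=1)\to1$.

For any $c_*>0$ and $\lambda_1$, the condition in (ii) holds for all sufficiently small $\lambda_2>0$. So no fixed positive $c_*$ makes the vote consistent for all models. The natural repair is to use $IC_2$ with $c_*=0$ and $\bar q=d-1$, which also makes the rule independent of the units of measurement.

**Theorem 2.** Assume (C1) and (C2), and let $d\ge r+3$ be fixed. For the vote based on $IC_2$ with $c_*=0$ and $\bar q=d-1$, there are constants $0<C_1\le C_2<\infty$ such that, for all large $n$,
$$\exp\{-C_2n^{1/(2rm+1)}\}\le P(\widetilde r\ne r)\le\exp\{-C_1n^{1/(2rm+1)}\}.$$

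The dimension $r$ enters because the votes are the changes of slope of the convex minorant of $f_2$. The minorant spreads the drop of size $\log n$ at $q=r$ over $r$ steps. A false gap just after $r$ then both takes votes from $r$ and gives them to $r+1$.

### 2.4 An illustration

On $[0,1]$, let $Y=\xi+w_1$ and $X=\eta+w_2$. Here $w_1$ and $w_2$ are independent Brownian motions with their integrals subtracted. The daily levels $(\xi,\eta)$ form a Gaussian pair, independent of $(w_1,w_2)$, with covariance $\rho\ne0$.

Then $r=1$, $\lambda_1=\rho^2$, $m=2$ and $a_k=b_k=(\pi k)^{-2}$. We have $D_1/\omega_1^2=2\pi^4(\pi^2/6-1)$. For $k\ge2$, the bound $\omega_k^2\le a_1a_kb_1^2$ gives $D_k/\omega_k^2\ge2\pi^4k^2/(k+1)$, which is larger. Therefore
$$\log P(\widehat r\neq 1)\sim-\frac{3\pi^2}{4}\Big(\frac{\pi^2}{6}-1\Big)^{1/3}(n\rho^2)^{1/3},$$
and a wrong estimate almost always equals $2$.

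For curves of the same roughness with $r=4$, the value selected in the example of CGBY, the powers of $n$ are $1/2$ for a fixed penalty with $g(n)=n^{-1/2}$, $1/3$ for the ratio, and $1/17$ for the repaired vote.

## 3 The null singular values

Let $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_j)$. Throughout, $Z$ denotes a finite or infinite matrix of independent $N(0,1)$ entries. We compare the null singular values of $\widehat\Sigma$ with those of
$$M=A^{1/2}ZB^{1/2}.$$
Convergence in distribution is too coarse for this purpose, so we use exponential analogues of $o_p$ and $O_p$.

Given $T=T_n\to\infty$, call events $E_n$ *negligible* if $T^{-1}\log P(E_n)\to-\infty$. Write $U_n=o_T(v_n)$ if $\{|U_n|>\delta v_n\}$ is negligible for every $\delta>0$. Write $U_n=O_T(v_n)$ if $\limsup_nT^{-1}\log P(|U_n|>Kv_n)\to-\infty$ as $K\to\infty$. The usual rules, such as $O_T(1)\,o_T(1)=o_T(1)$, apply.

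**Proposition 3.** Assume (C1) and (C2), and let $T\to\infty$ with $T=o(n)$. Then $\widehat\lambda_j=\lambda_j+o_T(1)$ for $j\le r$. Further, $\widehat\Sigma$ and $M$ can be coupled so that, for each fixed $j\ge1$,
$$\widehat s_j:=(n\widehat\lambda_{r+j})^{1/2}=\{1+o_T(1)\}s_j(M)+o_T\big(Tn^{-1/2}+T^{(1-m)/2}\big).$$

**Theorem 3.** Assume (C2), and put $\gamma=\frac{m-1}2\pi_m^{m\nu}$. For fixed $k\ge1$, $x\ge0$ and $y>0$,
$$\lim_{T\to\infty}\frac1T\log P\big\{s_1(M)s_k(M)\ge xT,\ s_{k+1}(M)^2\le yT^{1-m}\big\}=-\frac{x}{2\omega_k}-\gamma D_ky^{-\nu}.\tag{2}$$
Moreover,
$$\lim_{\epsilon\to0}\epsilon^\nu\log P(\|M\|^2\le\epsilon)=-\gamma D_0.\tag{3}$$

Small deviations of $M$ in the Hilbert–Schmidt norm are well studied; see Nazarov and Petrova (2023). We have not found (3) in that literature. For example, regard the Brownian sheet as an integral operator on $\mathcal L_2[0,1]$. By (3), its operator norm is at most $u$ with probability $\exp\{-(1+o(1))/(8u^2)\}$ as $u\to0$. The Hilbert–Schmidt exponent has an additional factor of order $\log^2(1/u)$.

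## 4 Conclusions

Under (C1) and (C2), we obtained the error exponents of the ratio-based estimator and the information criteria, including their constants, and the order of the exponent for the repaired vote. Of the two rules that need no penalty constant, the ratio is asymptotically the more reliable for every $r\ge1$ and $m>1$.

These are logarithmic asymptotics for fully observed curves. They do not rank the rules at a particular small sample size, and curves recorded on a fixed grid fall outside (C2). We have not determined the constant in Theorem 2, and we leave serially dependent and non-Gaussian pairs for future work.

## Appendix: Proofs

### A.1 Preliminaries

An orthogonal transformation of the sample turns $\widehat\Sigma$ into $n^{-1}$ times a sum over $n-1$ independent zero-mean pairs. Replacing $n-1$ by $n$ affects none of our limits. We therefore take zero means, $\widehat\Sigma=n^{-1}\sum_{i\le n}Y_i\otimes X_i$ and $d\le n-1$. Let $C_X$ be the covariance operator of $X$, and $\widehat C_X=n^{-1}\sum_i X_i\otimes X_i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

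We use three standard Gaussian bounds (Davidson and Szarek, 2001; Halko et al., 2011, Section 10). Each holds with probability at least $1-2e^{-t}$. For non-negative trace-class $F$ and $F'$,
$$\|F^{1/2}ZF'^{1/2}\|\le(\|F\|\operatorname{tr}F')^{1/2}+(\|F'\|\operatorname{tr}F)^{1/2}+(2t\|F\|\|F'\|)^{1/2}.\tag{4}$$
If $Z$ has $n$ rows, then
$$\|ZF^{1/2}\|_{\rm HS}\le(n\operatorname{tr}F)^{1/2}+(2t\|F\|)^{1/2}.\tag{5}$$
If $Z$ is $p\times q$ with $p\le q$, then
$$\max_{j\le p}|s_j(Z)-\sqrt q|\le\sqrt p+\sqrt{2t}.\tag{6}$$

Bernstein's inequality in Hilbert space (Bosq, 2000, Chapter 2) shows that $\|\widehat\Sigma-\Sigma\|+\|\widehat C_X-C_X\|$ exceeds any fixed $\delta>0$ with probability exponentially small in $n$. This sum is thus $o_T(1)$ whenever $T=o(n)$.

Put $P_1=I-Q_1$, $R=P_1\widehat\Sigma$ and $W=Q_1\widehat\Sigma$. Since $Q_1\Sigma=0$, the curve $Y^\circ=Q_1Y$ is independent of $X$. Also $R$ has rank at most $r$. Applying (4) given the $X_i$, and (5) to $\operatorname{tr}\widehat C_X$, we obtain
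$$\widehat\lambda_{r+1}\le\|W\|^2\le Ct/n\tag{7}$$
with probability at least $1-Ce^{-t}$, for $1\le t\le n$.

### A.2 Proof of Proposition 3

The first assertion follows from $\|\widehat\Sigma-\Sigma\|=o_T(1)$.

*Step 1: removing the signal.* Write $P_1Y=Y'+\Gamma Y^\circ+\zeta$. Here $Y'=P_1Y-E(P_1Y\mid Y^\circ)$, and $\Gamma Y^\circ$ is the regression of $P_1Y$ on the first $J$ principal components of $Y^\circ$.

The pair $(Y',X)$ is independent of $Y^\circ$. The remainder $\zeta$ is a linear function of $Y^\circ$, and $E\|\zeta\|^2\to0$ as $J\to\infty$. Let $J\to\infty$ so slowly that $\|\Gamma\|(T/n)^{1/2}\to0$. Then
$$R=R_0+\Gamma W+\Delta,\qquad R_0=\frac1n\sum_iY_i'\otimes X_i,\qquad\Delta=\frac1n\sum_i\zeta_i\otimes X_i.$$
As in (7), $\|W\|=O_T\{(T/n)^{1/2}\}$ and $\|\Delta\|=o_T\{(T/n)^{1/2}\}$.

Hence $R$ and $R_0$ are both $\Sigma+o_T(1)$, and outside a negligible event they have rank exactly $r$. The orthogonal projections $\Pi$ and $\Pi_0$ onto their kernels are $Q_2+o_T(1)$. The pseudo-inverse $R^+$ has norm $O_T(1)$.

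Since $R^+R=I-\Pi$ and $R^+W=0$,
$$\widehat\Sigma=(I+WR^+)(R+W\Pi).$$
The operators $R$ and $W\Pi$ have orthogonal ranges, as do their adjoints. Outside a negligible event $\|W\|<s_r(R)$. Thus $s_{r+j}(\widehat\Sigma)=\{1+o_T(1)\}s_j(W\Pi)$.

Next, $(1-\|\Pi-\Pi_0\|)\Pi\le\Pi\Pi_0\Pi\le\Pi$, so $s_j(W\Pi)=\{1+o_T(1)\}s_j(W\Pi\Pi_0)$. Finally, $R_0\Pi_0=0$ gives
$$W\Pi\Pi_0=(I-WR^+\Gamma)W\Pi_0-WR^+\Delta\Pi_0.$$
Combining these relations,
$$s_{r+j}(\widehat\Sigma)=\{1+o_T(1)\}s_j(W\Pi_0)+o_T(T/n).\tag{8}$$

*Step 2: replacing the sample covariance.* Condition on all the $(X_i,Y_i')$, which fixes $\Pi_0$. In suitable bases $\sqrt n\,W\Pi_0=A^{1/2}Z\widetilde B^{1/2}$, where $\widetilde B=\operatorname{diag}(\widetilde b_j)$ contains the eigenvalues of $\Pi_0\widehat C_X\Pi_0$. The matrix $Z$ is independent of the conditioning variables, after independent columns are supplied where $\widetilde b_j=0$. Define $M$ with this $Z$.

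Choose integers $p$ and $p'$ with $T\ll p\ll p'\ll n$. Let $\mu_j$ and $\widehat\mu_j$ be the eigenvalues of $C_X$ and $\widehat C_X$. Interlacing gives
$$\mu_{j+r}\le b_j\le\mu_j,\qquad\widehat\mu_{j+r}\le\widetilde b_j\le\widehat\mu_j.$$
The $\widehat\mu_j^{1/2}$ are the singular values of $n^{-1/2}G\operatorname{diag}(\mu_j^{1/2})$, where $G$ is an $n\times\infty$ standard Gaussian matrix. By (6), the first $p'$ columns of this operator have singular values $\{1+o_T(1)\}\mu_j^{1/2}$, uniformly in $j$. By (4), the other columns have norm $O_T(\mu_{p'}^{1/2})=o_T(\mu_{p+r}^{1/2})$. So $\widehat\mu_j/\mu_j=1+o_T(1)$ uniformly in $j\le p+r$.

We use interlacing for large $j$, and $\|\Pi_0\widehat C_X\Pi_0-Q_2C_XQ_2\|=o_T(1)$ for bounded $j$. This gives
$$\max_{j\le p}|\widetilde b_j/b_j-1|=o_T(1).$$
The Eckart–Young theorem and (5) also give $\sum_{j>p}\widetilde b_j\le\sum_{j>p}\widehat\mu_j=O_T(p^{1-m})$.

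By (4), the columns $j>p$ of $M$ and of $A^{1/2}Z\widetilde B^{1/2}$ therefore have norm $O_T(p^{(1-m)/2})=o_T(T^{(1-m)/2})$. The first $p$ columns of the two operators differ by a diagonal factor $I+o_T(1)$. Together with (8), this proves the result. ∎

### A.3 Proof of Theorem 3

Splitting the rows and columns after an index $J$ gives four independent blocks:
$$M=\begin{pmatrix}M_{00}&M_{01}\\M_{10}&M_{11}\end{pmatrix},\qquad M_{00}=A_J^{1/2}Z_{00}B_J^{1/2}.$$

We first recall the classical calculation for one row. Note that $\pi_m=\int_0^\infty(1+v^m)^{-1}dv$ and $m\pi_m=\int_0^\infty\log(1+v^{-m})dv$. Suppose $\beta>0$, and let $z=z(u)=\beta^\nu(\pi_m/u)^{m\nu}$. As $u\to0$, comparison with these integrals gives
$$\sum_{j>J}\frac{b_j}{1+zb_j}\sim u,\qquad\sum_{j>J}\log(1+zb_j)\sim mzu,\qquad\frac{m-1}2zu=\gamma\beta^\nu u^{-\nu}.\tag{9}$$
For independent standard normal $g_j$, Chernoff's bound with parameter $z/2$ yields
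$$\log P\Big(\sum_{j>J}b_jg_j^2\le u\Big)\le-\{\gamma\beta^\nu+o(1)\}u^{-\nu}.\tag{10}$$
This is trivially true when $\beta=0$.

*Step 1: upper bounds.* We claim that, for every $J\times J$ matrix $H$ with $J\ge k$, the matrix $N=A_J^{1/2}HB_J^{1/2}$ satisfies
$$s_1(N)s_k(N)\le\omega_k\|H\|_{\rm HS}^2.\tag{11}$$
To see this, compress $N$ to its leading $k$ left and right singular directions. Up to rotations, the result is $A'^{1/2}H'B'^{1/2}$, where $H'$ is a compression of $H$. By interlacing, the diagonal matrices $A'$ and $B'$ satisfy $A'\le A_k$ and $B'\le B_k$. Enlarging them to $A_k$ and $B_k$ cannot decrease any singular value, and (11) follows.

Fix $L>0$. By (4), choose $K$ such that $\|M\|\le K\sqrt T$ except with probability $Ce^{-LT}$ for large $T$. Given $\delta>0$, every sufficiently large $J$ also ensures $\|M-M_{00}\|\le\delta\sqrt T$, with the same exceptional probability.

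Put $\epsilon=yT^{1-m}$. Outside these exceptions, the event in (2) implies three independent events:

- $\|Z_{00}\|_{\rm HS}^2\ge(x-2K\delta)T/\omega_k$, by (11);
- $s_{k+1}(M_{01})^2\le\epsilon$ and $\|M_{01}\|\le K\sqrt T$;
- the same two inequalities for $M_{10}$.

The first is a chi-squared tail event, with log-probability at most $-(x-2K\delta)T/(2\omega_k)+o(T)$.

On the second, some orthogonal projection $O$ of rank $J-k$ on $\mathbb R^J$ satisfies $\|OM_{01}\|^2\le\epsilon$. Such projections have a $T^{-m}$-net of size polynomial in $T$. Some member $O'$ of the net then satisfies $\|O'M_{01}\|^2\le(1+o(1))\epsilon$.

For fixed $O'$, diagonalise the compression of $A_J$ to its range. The eigenvalues satisfy $a_l'\ge a_{k+l}$ for $l\le J-k$. In this basis the rows of $O'M_{01}$ are independent, with squared norms distributed as $a_l'\sum_{j>J}b_jg_j^2$. By (10) and a union bound, the second event has log-probability at most
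$$-\Big\{\gamma\beta^\nu\sum_{k<i\le J}a_i^\nu+o(1)\Big\}\epsilon^{-\nu}.$$
The third event is symmetric. Since $\epsilon^{-\nu}=y^{-\nu}T$, letting $J\to\infty$, $\delta\to0$ and $L\to\infty$ proves the upper bound in (2). The same argument with $k=0$, omitting the first event, proves the upper bound in (3).

*Step 2: lower bound in (3).* We use the entropy inequality
$$\log P(E)\ge-\{{\rm KL}(\mathbb Q\,|\,P)+\log2\}/\mathbb Q(E),\tag{12}$$
valid for any probability $\mathbb Q$ with $\mathbb Q(E)>0$. Dividing the variance of one Gaussian entry by $1+w$ contributes $\frac12\{\log(1+w)-w/(1+w)\}$ to the divergence.

Consider $M_{01}$, with $J$ fixed and $\beta>0$. Under $\mathbb Q$, let its entries be independent with variances $v_{ij}=a_ib_j/(1+z_ib_j)$, where $z_i=z(\epsilon/a_i)$. By (9), $\sum_jv_{ij}\sim\epsilon$. Also $\max_jv_{ij}\le a_i/z_i=o(\epsilon)$.

Each entry of $M_{01}M_{01}^*$ thus has variance $o(\epsilon^2)$, so $M_{01}M_{01}^*/\epsilon\to I_J$ in $\mathbb Q$-probability. By (9), the divergence is asymptotic to $\gamma\beta^\nu\epsilon^{-\nu}\sum_{i\le J}a_i^\nu$. Applying (12), and rescaling $\epsilon$ by a factor arbitrarily near one, gives
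$$\liminf_{\epsilon\to0}\epsilon^\nu\log P(\|M_{01}\|^2\le\epsilon)\ge-\gamma\beta^\nu\sum_{i\le J}a_i^\nu.\tag{13}$$
If $\beta=0$, replace $b_j$ by $\max(b_j,\delta j^{-m})$, which can only increase the norm, and let $\delta\to0$. So (13) holds in this case too. The symmetric bound holds for $M_{10}$.

For $M_{11}$, put $N_i=\epsilon^{-\nu}i^{-1-\nu/4}$. Under $\mathbb Q$, divide the variance of entry $(i,j)$ by $1+(N_i/j)^m+(N_j/i)^m$. The divergence is at most
$$\sum_{i>J}\sum_{j\ge1}\log\{1+(N_i/j)^m\}\le m\pi_m\sum_{i>J}N_i\le C\epsilon^{-\nu}J^{-\nu/4}.$$
The new variances $v_{ij}$ satisfy
$$\sum_jv_{ij}\le Ci^{-m}\sum_j(j^m+N_i^m)^{-1}\le Ci^{-m}N_i^{1-m}=C\epsilon\, i^{-3/4},$$
and likewise $\sum_iv_{ij}\le C\epsilon j^{-3/4}$. Consequently,
$$E_{\mathbb Q}\|M_{11}\|^4\le E_{\mathbb Q}\operatorname{tr}\{(M_{11}M_{11}^*)^2\}=\sum_i\Big(\sum_jv_{ij}\Big)^2+\sum_j\Big(\sum_iv_{ij}\Big)^2+\sum_{i,j}v_{ij}^2\le C\epsilon^2J^{-1/2}.$$
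For given $\delta$ and large $J$, we therefore have $\mathbb Q(\|M_{11}\|\le\delta\sqrt\epsilon)\ge1/2$. By (12), this event has log-probability at least $-C\epsilon^{-\nu}J^{-\nu/4}-2\log2$ under $P$.

The finite block satisfies $\|M_{00}\|\le\delta\sqrt\epsilon$ with probability at least a power of $\epsilon$. Since
$$\|M\|\le\|M_{00}\|+\max(\|M_{01}\|,\|M_{10}\|)+\|M_{11}\|,$$
independence gives
$$\liminf_{\epsilon\to0}\epsilon^\nu\log P\{\|M\|\le(1+2\delta)\sqrt\epsilon\}\ge-\gamma D_0-CJ^{-\nu/4}.$$
Letting $J\to\infty$ and then $\delta\to0$ completes the proof of (3).

*Step 3: lower bound in (2).* Split at $J=k$. Let $H$ attain $\omega_k$; it is invertible since $\omega_k>0$. Take $x'>x$ and $0<y'<y$, and impose three independent conditions:

- $\|Z_{00}-(x'T/\omega_k)^{1/2}H\|_{\rm HS}\le1$, with log-probability $-x'T/(2\omega_k)+o(T)$;
- $\|M_{01}\|^2,\|M_{10}\|^2\le T^{(1-m)/2}$, with log-probability at least $-CT^{1/2}$ by (13);
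- $\|M_{11}\|^2\le y'T^{1-m}$, with log-probability $-\gamma D_ky'^{-\nu}T+o(T)$ by (3) applied to the shifted sequences.

Then $s_1(M)s_k(M)\ge s_1(M_{00})s_k(M_{00})\ge xT$ for large $T$, and $\|M_{00}^{-1}\|=O(T^{-1/2})$. Subtracting from $M$ the rank $k$ operator with the same first $k$ rows and columns shows that
$$s_{k+1}(M)\le\|M_{11}-M_{10}M_{00}^{-1}M_{01}\|\le\{\sqrt{y'}+O(T^{-1/2})\}T^{(1-m)/2}.$$
So the event in (2) occurs for large $T$. Let $x'\downarrow x$ and $y'\uparrow y$. ∎

### A.4 Proof of Theorem 1

Whenever $T\to\infty$ and $T^{m+1}=O(n)$, the additive error in Proposition 3 is $o_T(T^{(1-m)/2})$. Also $s_1(M)=O_T(\sqrt T)$, and the limit in (2) is continuous in $(x,y)$. Hence
$$\text{(2) holds with }\widehat s_j\text{ in place of }s_j(M).\tag{14}$$

Take $T=n^{1/(m+1)}$. The event $\widehat r<r$ is negligible, because the ratios before $r$ have positive limits and $\widehat\lambda_{r+1}=o_T(1)$. Define
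$$F_k=\{\widehat\lambda_{r+k+1}/\widehat\lambda_{r+k}\le\widehat\lambda_{r+1}/\widehat\lambda_r\}.$$
For $1\le k\le d-r$, the event $\widehat r=r+k$ implies $F_k$, while strict inequality in $F_k$ implies $\widehat r\ne r$.

*Step 1: fixed $k$.* Put $U_1=\widehat s_1\widehat s_k/T$ and $U_2=\widehat s_{k+1}^2/T^{1-m}$. Then $F_k=\{U_2\le U_1^2/\widehat\lambda_r\}$. Differentiation shows that
$$\min_{x>0}\Big\{\frac{x}{2\omega_k}+\gamma D_k\Big(\frac{\lambda_r}{x^2}\Big)^{\nu}\Big\}=\kappa_k.$$
Outside a negligible event, $\{U_1\ge x,\ U_2\le(1-\delta)x^2/\lambda_r\}$ implies strict inequality in $F_k$. By (14), this gives the lower bound $-\kappa_k$ for the normalised log-probability of the strict event.

For the upper bound, $U_1=O_T(1)$ allows us to restrict to $U_1\le K$ with $K$ large. Cover $[0,K]$ by finitely many intervals $[x,x+\delta]$. On each of them, outside a negligible event, $F_k$ implies
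$$U_1\ge x,\qquad U_2\le(1+\delta)(x+\delta)^2/\lambda_r.$$
Apply (14), and let $\delta\to0$ and $K\to\infty$. Thus $T^{-1}\log P(F_k)\to-\kappa_k$, and the same holds for the strict event. This settles the case of fixed $d$.

*Step 2: large $k$.* Interchanging the two curves if necessary, suppose $m=m_2$. In suitable bases,
$$\widehat\Sigma^\circ:=Q_1\widehat\Sigma Q_2=n^{-1}A^{1/2}G^*G'B^{1/2},$$
where $G$ and $G'$ are independent $n\times\infty$ standard Gaussian matrices. Moreover $s_{j+2r}(\widehat\Sigma)\le s_j(\widehat\Sigma^\circ)\le s_j(\widehat\Sigma)$.

Fix $L$ and put $t=LT$. We show that, for large $n$ and each $j\le n$,
$$c\,a_j(j+t)^{1-m}\le n\,s_j(\widehat\Sigma^\circ)^2\le C(j+t)a_jb_j\tag{15}$$
with probability at least $1-Ce^{-t}$. The constants do not depend on $j$ or $L$.

For the upper bound, delete the first $\lfloor(j-1)/2\rfloor$ rows and columns. The norm of what remains bounds $s_j(\widehat\Sigma^\circ)$. By (4) and (5), the sample covariance of the remaining columns of $G'B^{1/2}$ has norm at most $Cb_j$ and trace at most $Cjb_j$. Now apply (4) given $G'$.

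For the lower bound, (6) shows that a $p\times q$ standard Gaussian matrix with $q\ge25(p+t)$ has $s_p\ge\sqrt q/2$, except with probability $2e^{-t}$. Let $q=\lceil25(j+t)\rceil$. There are two cases.

If $25(q+t)\le n$, keep the first $j$ rows and $q$ columns. Let $G'_q$ consist of the first $q$ columns of $G'$. Given $G'$, the corresponding block of $G^*G'$ is distributed as $Z(G_q'^*G_q')^{1/2}$, with $Z$ of size $j\times q$. Its $j$-th singular value is at least $\sqrt{qn}/4$. Hence $ns_j(\widehat\Sigma^\circ)^2\ge a_jb_qq/16$.

Otherwise $j\ge cn$, and we keep the first $50n$ rows and columns. Both factors of this block of $G^*G'$ have $n$-th singular value at least $\sqrt{50n}/2$. Hence $ns_j(\widehat\Sigma^\circ)^2\ge cn\,a_nb_n$. In both cases (15) follows from (C2).

Use (15) with $j=k-r$ and $j=r+k+1$, together with (7). Outside an event of probability at most $Cne^{-LT}$, simultaneously for $r<k\le n-r-1$,
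$$\frac{\widehat\lambda_{r+k+1}}{\widehat\lambda_{r+k}}\ge c\Big(\frac{k}{k+t}\Big)^m,\qquad\frac{\widehat\lambda_{r+1}}{\widehat\lambda_r}\le\frac{Ct}n.$$
Since $t^{m+1}/n=L^{m+1}$, these inequalities exclude every $F_k$ with $k\ge k_0$ for large $n$, where $k_0$ depends only on $L$ and the model. As $L$ is arbitrary and $\log n=o(T)$, Step 1 gives the limit when $d\to\infty$.

Finally, $\omega_k^2\le a_1a_kb_1^2$ and $D_k^{m-1}\ge\beta k^{m-1}a_{2k}$, so $\kappa_k\to\infty$. The minimum is therefore attained. The bounds above make all non-minimising values of $k$ together exponentially less likely than $\widehat r\ne r$. This proves the last assertion. ∎

### A.5 Proofs for Section 2.3

For $f=f_1$ or $f_2$, and $1\le q<\bar q$, put
$$\ell_q=\min_{p<q}\frac{f(p)-f(q)}{q-p},\qquad u_q=\max_{p>q}\frac{f(q)-f(p)}{p-q}\ge0.$$
Then $q$ minimises $f(q)+\tau q$ exactly when $u_q\le\tau\le\ell_q$. Thus $V_q=(\ell_q-u_q)_+$.

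*Proof of Proposition 1.* Take $T=ng(n)$. Outside a negligible event, $\ell_r$ is bounded away from zero. For $f_1$ we have $u_r=\widehat\lambda_{r+1}/d^2$. For $f_2$ we have $u_r=\{1+o_T(1)\}\widehat\lambda_{r+1}/(c_*d^2)$.

Proposition 3 gives $\widehat s_1=\|M\|+o_T(\sqrt T)$. For $x>0$, we have $\log P(\|M\|^2>xT)\sim-xT/(2a_1b_1)$: the upper bound is (4), and the lower bound comes from the first entry of $M$. Comparing $u_r$ with $\tau g(n)$ finishes the proof. ∎

*Proof of Proposition 2.* For $f_1$, convexity gives $V_q=(\widehat\lambda_q-\widehat\lambda_{q+1})/d^2$, which proves (i). For (ii), put
$$\sigma_0=\log\frac{c+\lambda_1+\lambda_2}{c+\lambda_2},\qquad\sigma_1=\log\frac{c+\lambda_2}{c}.$$
The hypothesis says that $\sigma_0>2\sigma_1$. By continuity, $V_1\to\sigma_0-\sigma_1$, $V_2\to\sigma_1$ and $V_q\to0$ for $q>2$, all in probability. ∎

*Proof of Theorem 2.* We may take $f(q)=\log S_q$. Let $T=Ln^{1/(2rm+1)}$, with $L>0$ to be chosen. Since $T^{m+1}=O(n)$, (14) applies. Define
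$$E=\{\widehat s_1^2\ge T,\ \widehat s_2^2\le T^{1-m}\},$$
$$E_K=\{K^{-1}\le\widehat\lambda_r\le\widehat\lambda_1\le K,\ \ \widehat s_1^2\le KT,\ \ \widehat s_{d-r}^2\ge K^{-1}T^{1-m}\}.$$
By (14) with $k=1$, we have $T^{-1}\log P(E)\to-\theta$, where $\theta=1/(2\omega_1)+\gamma D_1$. By (7), and (14) with $k=d-r-1$ and $x=0$, we can fix $K$, independently of $L$, such that $P(E_K^c)\le e^{-2\theta T}$ for large $n$.

Put $h_0=\log(n/T)$, $h_1=m\log T$ and $\Lambda=(2m+1/r)\log L$. Then
$$h_0/r=2h_1-\Lambda.$$
Below, $O(1)$ denotes terms bounded independently of $L$, once $n$ is large.

On $E_K$ we have $f(q)=O(1)$ for $q<r$, and
$$-h_0-h_1-O(1)\le f(d-1)\le f(r)\le-h_0+O(1).$$
It follows that $\ell_r\ge h_0/r-O(1)$ and $u_r\le h_1+O(1)$. Hence $V_r\ge h_1-\Lambda-O(1)$.

No $q>r$ is a minimiser when $\tau>u_r$, so $V_q\le h_1+O(1)$ for such $q$. For $1\le q<r$, we have $V_q\le\ell_q=O(1)$. If $L$ is small enough, then $\widetilde r=r$ throughout $E_K$. This proves the upper bound.

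On $E\cap E_K$ we have in addition
$$f(r)=-h_0+O(1),\qquad f(q)=-h_0-h_1+O(1)\quad(r<q<d).$$
Thus $\ell_r\le h_0/r+O(1)$ and $u_r\ge h_1-O(1)$. For large $n$ this gives $V_r\le h_1-\Lambda+O(1)$.

The value $r+1$ is eligible for votes because $d\ge r+3$. It has $u_{r+1}=O(1)$ and, for large $n$,
$$\ell_{r+1}\ge\min\Big(h_1,\frac{h_0+h_1}{r+1}\Big)-O(1)=h_1-O(1).$$
If $L$ is large enough, then $V_{r+1}>V_r$ throughout $E\cap E_K$. This event has probability $\exp\{-(\theta+o(1))T\}$, which proves the lower bound. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica*, 81, 1203–1227.

Arlot, S. (2019). Minimal penalties and the slope heuristics: a survey. *Journal de la Société Française de Statistique*, 160(3), 1–106.

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics*, 38, 3352–3386.

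Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Chambaz, A. (2006). Testing the order of a model. *Annals of Statistics*, 34, 1166–1203.

Cho, H., Goude, Y., Brossat, X. and Yao, Q. (2013). Modelling and forecasting daily electricity load curves: a hybrid approach. *Journal of the American Statistical Association*, 108, 7–21. arXiv:1611.08632.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Finesso, L., Liu, C.-C. and Narayan, P. (1996). The optimal error exponent for Markov order estimation. *IEEE Transactions on Information Theory*, 42, 1488–1497.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53, 217–288.

Hallin, M. and Liška, R. (2007). Determining the number of factors in the general dynamic factor model. *Journal of the American Statistical Association*, 102, 603–617.

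Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Annals of Statistics*, 40, 694–726.

Nazarov, A. and Petrova, Y. (2023). $L_2$-small ball asymptotics for Gaussian random functions: a survey. arXiv:2305.08927.

Otto, S. and Winter, L. (2026). Estimation and inference in dynamic function-on-function linear regression. arXiv:2503.12611.

Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number of factors in multivariate volatility modelling. *Statistica Sinica*, 25, 1025–1044.

Xu, X., Chen, Y., Goude, Y. and Yao, Q. (2020). Probabilistic forecasting for daily electricity loads and quantiles for curve-to-curve regression. arXiv:2009.01595.
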